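# Off-policy evaluation from a single path: Minimax rates, phase transitions and the critical look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax rates for estimating the value function of a target policy from data generated by a different policy, when the value function lies in a reproducing kernel Hilbert space. No Bellman completeness, coercivity or density-ratio model is assumed. The rates depend on an index $p$ that compares the growth of distribution shift with the discount factor. For kernels with bounded eigenfunctions and eigenvalues $j^{-2\alpha}$, the worst-case squared error is $n^{-2\alpha/(2\alpha+\max\{1,\,p/2-1\})}$ up to logarithms. The on-policy rate therefore survives exactly when $p\le4$, whereas least-squares arguments require $p<2$. For Sobolev kernels the rate is different, and the transition occurs at $p=4\alpha+2$. We also show that look-ahead changes the exponent, even in a well-specified model. Under bounded concentrability a single path always yields the on-policy rate, while short independent fragments can be polynomially worse. The critical fragment length is identified with its leading constant.

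## 1 Introduction

Policy evaluation is the problem of estimating the discounted reward that a given policy would collect from each state. In most applications the available records were produced by some other policy. The state space is also usually too large to enumerate, so the estimate must come from a function class.

Duan and Wainwright [5] developed a sharp theory for kernel classes in the on-policy case, where the two policies coincide. For a well-specified model, their bounds show that a single path is as informative as independent transitions, and they give the same rate for every multi-step temporal difference (TD) method. They left open how the theory extends off-policy, and under what conditions off-policy estimation benefits from multi-step methods.

The obstacle is that the Bellman operator of the target policy need not contract in the $L^2$-norm of the data. Projected fixed points can then fail to exist, and TD iterations can diverge [19]. Existing non-parametric rates avoid this difficulty through further structural assumptions. This paper answers both questions without such assumptions.

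### 1.1 A preview

Let $\mu$ be the stationary distribution of the data, $P$ the transition kernel of the target policy, and $\gamma\in(0,1)$ the discount factor. Define the $K$-step *concentrability coefficient* and *shift index* by

$$
C_K:=\Big\|\frac{d(\mu P^K)}{d\mu}\Big\|_\infty,\qquad p_K:=\frac{\log C_K}{K\log(1/\gamma)}. \tag{1}
$$

The index is zero on-policy. It is finite whenever the importance ratios of the actions are bounded.

Consider eigenvalues of order $j^{-2\alpha}$ with $\alpha>1/2$, and the problems whose indices are all at most $p$. Up to logarithms, the minimax squared error is $n^{-\mathsf e(p)}$, with the following exponents.

| Shift index | Hardest kernel: $\mathsf e_{\rm ker}(p)$ | Sobolev kernel: $\mathsf e_{\rm sob}(p)$ |
|---|---|---|
| $p\le4$ | $\frac{2\alpha}{2\alpha+1}$ | $\frac{2\alpha}{2\alpha+1}$ |
| $4<p\le4\alpha+2$ | $\frac{2\alpha}{2\alpha+p/2-1}$ | $\frac{2\alpha}{2\alpha+1}$ |
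| $p>4\alpha+2$ | $\frac{2\alpha}{2\alpha+p/2-1}$ | $1-\frac1{2\alpha}\big(1-\frac2p\big)$ |

Three features have no on-policy counterpart.

- Beyond a threshold, the exponent depends on the discount factor.
- Two kernels with the same eigenvalues, both with bounded eigenfunctions, can have different exponents.
- Look-ahead $K$ replaces $p_1$ by $p_K$, which can be much smaller. We prove that the resulting gain can be out of reach for every estimator that sees only short fragments.

### 1.2 Related work

The kernel framework comes from [5, 6]. Non-parametric off-policy guarantees are known under completeness-type conditions [7], under bounded transition densities with a stable sieve [4], and with a model for the occupancy ratio [20]. Xie and Jiang [23] need only realizability of the value function, but require the transition densities to be bounded relative to the data.

The closest estimator to ours is the pairwise Bellman tournament of van der Laan, Syrgkanis and Kallus [21]. It selects among finitely many candidates, using their differences as test functions. Its unweighted form needs a coercivity condition, which is guaranteed when $p_1<2$. We use powers of the differences, in an antisymmetric comparison of the kind used in $\rho$-estimation [1]. The coefficients $C_K$ come from the $L^p$ analysis of Munos [14], and it is known that long look-ahead can restore contraction [13].

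Geometric error amplification drives the lower bound of Wang, Foster and Kakade [22]. Hiding structure in a large state space drives those of Foster et al. [8] and Jia et al. [11]. We use both ideas. Jia et al. show that trajectories do not remove exponential dependence on the horizon. Our results concern the exponent of the sample size, where trajectories do help. Exponents that depend on overlap also arise for scalar evaluation in partially observed models [10].

Our chaining lemma adapts self-bounding arguments [9, 18], perceptron covers [24], sequential chaining [17] and offset symmetrization [12]. The Sobolev analysis uses Nemirovski's multiscale estimator [15] and Birman–Solomjak partitions [2].

### 1.3 Contributions and paper organization

Section 2 defines the model and the estimator. Section 3 gives a non-asymptotic oracle inequality for general kernels (Theorem 1) and a sharper bound for Sobolev kernels (Theorem 2). Section 4 gives matching lower bounds (Theorem 3) and the critical look-ahead (Corollary 2). Proofs are in Section 5, with three lemmas deferred to the appendices.

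**Notation.** We write $\|\cdot\|_p$ for the $L^p(\mu)$-norm, $\mathbb U$ for the unit ball of $\ell^2$, and $H=(1-\gamma)^{-1}$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on fixed problem parameters, but not on the sample size $n\ge3$.

## 2 Background and problem set-up

### 2.1 Model and data

We consider a Markov decision process on a standard Borel space $\mathcal X$. Given a state and an action, a reward in $[-1,1]$ and a next state are drawn from an unknown joint law. The behavior policy $\pi_b$ and target policy $\pi$ are known, and the ratio $\rho=d\pi/d\pi_b$ is at most $\bar\rho$. The goal is to estimate the value function $V^*$ of $\pi$.

Let $P_b$ be the state transition kernel under $\pi_b$. We use the following versions of the two conditions in [5].

**(MIX)** There are $\tau\ge1$ and a probability measure $\nu_*$ such that $P_b(x,\cdot)\ge\tau^{-1}\nu_*$ for all $x$.

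**(KER)** The kernel is $\sum_j\lambda_j\phi_j(x)\phi_j(x')$, where $(\lambda_j)$ is non-negative, non-increasing and summable. The $\phi_j$ are orthonormal in $L^2(\mu)$ and satisfy $\sup_{j,x}|\phi_j(x)|\le\kappa$.

Here $\mu$ is the stationary law of $P_b$. The unit ball of the kernel space is $\mathbb B=\{\sum_j a_j\phi_j:\sum_j a_j^2/\lambda_j\le1\}$. Other radii are obtained by rescaling the eigenvalues. Since $P\le\bar\rho P_b$, we always have $1\le C_K\le\bar\rho^K$.

The data consist of $n$ *windows*, each with $K$ consecutive transitions under $\pi_b$ and initial state distributed as $\mu$. There are two sampling models:

- **Single path:** the windows start at times $1,\dots,n$ of one stationary trajectory.
- **Fragments:** the windows are independent.

Window $t$ has first state $X_t$, last state $X_t'$, rewards $R_{t,i}$ and ratios $\rho_{t,i}$, for $0\le i<K$. We write $\widehat{\mathbb E}$ for the average over windows.

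### 2.2 Multi-step temporal differences

Put $W_t=\prod_{i<K}\rho_{t,i}$. The per-decision importance-weighted TD error [16] is

$$
D_t(f):=\sum_{i=0}^{K-1}\gamma^i\rho_{t,0}\cdots\rho_{t,i}\,R_{t,i}+\gamma^KW_tf(X_t')-f(X_t).
$$

Define $\xi_t:=D_t(V^*)$ and $\Gamma_t(g):=g(X_t)-\gamma^KW_tg(X_t')$. Then

$$
D_t(f)=\xi_t+\Gamma_t(V^*-f). \tag{2}
$$

Given the history up to $X_t$, the variable $\xi_t$ has mean zero and $W_tg(X_t')$ has mean $P^Kg(X_t)$. In particular, $(\xi_t)$ is a martingale difference sequence along each residue class of $t$ modulo $K$. Moreover $W_t\le w:=\bar\rho^K$ and $|\xi_t|\le\sigma:=2wH$.

By Jensen's inequality, the operator $\gamma^KP^K$ on $L^p(\mu)$ has norm at most

$$
\bar\gamma:=\gamma^KC_K^{1/p}=\gamma^{K(1-p_K/p)}.
$$

This *effective discount factor* is below one exactly when $p>p_K$. In that case we set $\bar H:=(1-\bar\gamma)^{-1}$.

### 2.3 The estimator

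Fix $p\ge4$ and let $J(v):=|v|^{p-2}v$. Define

$$
\Psi(f,h):=\widehat{\mathbb E}\Big[J\big(h(X)-f(X)\big)\,D\Big(\frac{f+h}2\Big)\Big],\qquad
\widehat f\in\arg\min_{f\in\mathbb B}\ \max_{h\in\mathbb B}\Psi(f,h). \tag{3}
$$

The extrema exist because $\mathbb B$ is compact in the supremum norm. Note that $\Psi(f,h)=-\Psi(h,f)$. The estimator uses the kernel and the pair $(K,p)$. It does not use $\mu$, $\tau$ or the eigenfunctions.

## 3 Upper bounds on multi-step off-policy estimates

### 3.1 A non-asymptotic upper bound

Define the kernel complexity and two auxiliary quantities by

$$
M(\delta):=3\kappa\Big(\sum_j\min\{1,\lambda_j/\delta^2\}\Big)^{1/2},\qquad
\Lambda:=10^3p^2\log^3n,\qquad \ell:=K+\lceil4\tau\log n\rceil .
$$

**Theorem 1.** *Assume (MIX) and (KER), and let $p\ge4$ and $p>p_K$. Suppose that $\delta>0$ satisfies the critical inequality*

$$
M(\delta)^{p/2-1}\le\frac{\delta}{3\sigma\bar H}\sqrt{\frac n{K\Lambda}} \tag{4}
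$$

*and the sample size condition*

$$
n\ge768\,w\bar H^2\ell\Lambda\,M(\delta)^p. \tag{5}
$$

*Then in either sampling model, for each $f^\circ\in\mathbb B$ and $u\ge1$,*

$$
\|\widehat f-V^*\|_p\le12\,\delta+33\,u\bar H\,\|f^\circ-V^*\|_p
$$

*with probability at least $1-10n^{-3}-2u^{-p}$.*

For $p=4$, inequality (4) has the form of the on-policy critical inequality of [5]. Larger shifts raise the kernel complexity to the power $p/2-1$. The mixing time enters only through (5).

The number four has a simple origin. The noise is governed by the derivative of the test function $J(\Delta)$, which has size $|\Delta|^{p-2}$. The second moment of this derivative is controlled by $\|\Delta\|_p$ as long as $2(p-2)\le p$.

### 3.2 Consequences for specific kernels

**Corollary 1.** *Assume (MIX), (KER) and $V^*\in\mathbb B$. Fix $K$ and a bound $\bar p\ge p_K$, and take $p=\max\{4,\bar p+1/\log n\}$.*

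*(a) If $\lambda_j\lesssim j^{-2\alpha}$ with $\alpha>1/2$, then for all large $n$,*

$$
\mathbb E\|\widehat f-V^*\|_2^2\lesssim\big(n^{-1}\log^5n\big)^{\mathsf e_{\rm ker}(\bar p)}.
$$

*(b) If the kernel has rank $d$ and $n\gtrsim\tau d^{\max\{2,\bar p/2\}}\log^6n$, then with probability at least $1-10n^{-3}$,*

$$
\|\widehat f-V^*\|_2^2\lesssim d^{\max\{1,\bar p/2-1\}}\,n^{-1}\log^5n .
$$

*The constants in (b) do not depend on $d$.*

*Proof.* We have $\bar H\lesssim\log n$. Apply Theorem 1 with $f^\circ=V^*$ and $u\to\infty$.

In case (a), $M(\delta)^2\lesssim\delta^{-1/\alpha}$, so (4) holds with $\delta^2\asymp(n^{-1}\log^5n)^{\mathsf e_{\rm ker}(p)}$. Given (4), condition (5) holds once $\tau\delta^{2-1/\alpha}\log n$ is small enough, which is true for large $n$. The failure event contributes $O(n^{-3})$ to the risk because $\mathbb B$ is bounded.

In case (b), use $M(\delta)^2\le9\kappa^2d$. In both cases, changing $p$ by at most $1/\log n$ changes the bounds by a constant factor. ∎

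### 3.3 Sobolev kernels

The functions in a Sobolev ball have local structure, and this can be exploited.

**(SOB)** Each state $x$ has a feature $y(x)$ in the $m$-dimensional unit torus, whose density under $\mu$ lies in $[1/2,2]$. The set $\mathbb B$ consists of the functions of $y(x)$ in the unit ball of $W^{s,2}$, where $s$ is an integer and $\alpha:=s/m>1/2$.

When the density is uniform, (KER) holds with trigonometric eigenfunctions and $\lambda_j\asymp j^{-2\alpha}$.

Write $Y_t=y(X_t)$ and $Y_t'=y(X_t')$. For a dyadic cube $I$, let $N_I=\#\{t:Y_t\in I\}$. Define

$$
\widetilde f\in\arg\min_{f\in\mathbb B}\ \max_{I:\ |I|\ge1/n,\ N_I\ge1}\ \frac1{\sqrt{N_I}}\Big|\sum_{t:\,Y_t\in I}D_t(f)\Big|. \tag{6}
$$

This is a convex program, and it requires no knowledge of $p_K$.

**Theorem 2.** *Assume (MIX), (SOB) and $V^*\in\mathbb B$, and fix $K$ and $\bar p\ge p_K$. In either sampling model,*

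$$
\mathbb E\|\widetilde f-V^*\|_2^2\lesssim n^{-\mathsf e_{\rm sob}(\bar p)}\log^{2m+4}n .
$$

The exponent $\mathsf e_{\rm sob}(p)$ is the classical one for regression under $L^p$ loss [15]. The next section shows that off-policy it is unavoidable even under $L^2$ loss.

## 4 Minimax lower bounds

### 4.1 Set-up for lower bounds

Fix $(\mathcal X,\mu)$, a kernel, and a constant $C>1$. There are two actions. The target policy always takes action 1, and the behavior policy takes it with probability $1/(2C)$. Let $\mathfrak C(C,L,\tau)$ be the class of such problems that have stationary law $\mu$, satisfy (MIX), and obey

$$
V^*\in\mathbb B,\qquad C_k\le C^{\min\{k,L\}}\quad\text{for all }k\ge1.
$$

We study two experiments. In each, $N$ is the total number of observed transitions.

- **(P)** We observe a single path of $N$ transitions from a problem in $\mathfrak C(C,\infty,2)$. Set $q=0$.
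- **(F)** Fix $q\in(0,1)$ and $L=K+\lceil2/q\rceil-1$. We observe $n$ fragments of length $K$ from a problem in $\mathfrak C(C,L,2/q)$, so that $N=nK$.

In both cases put

$$
\beta:=\gamma(1-q),\qquad \underline p:=\frac{\log C}{\log(1/\beta)},\qquad
\mathfrak R_N:=\inf_{\widehat f}\sup_{\mathfrak C}\mathbb E\|\widehat f-V^*\|_2^2 ,
$$

where the infimum is over all estimators.

### 4.2 Statement of lower bound

**Theorem 3.** *The following hold in each of the experiments (P) and (F).*

*(a) For every non-negative, non-increasing, summable sequence $(\lambda_j)$, there are a state space and a kernel satisfying (KER) with these eigenvalues and $\kappa=3$ such that, for all $N$,*

$$
\mathfrak R_N\ge c\,\max_{k\ge1}\ \min\Big\{\lambda_k,\ \frac{k^{\max\{1,\ \underline p/2-1\}}}N\Big\}.
$$

*The constant $c>0$ depends only on $\beta$, $C$ and $\sum_j\lambda_j$. If $\lambda_j\asymp j^{-2\alpha}$, then $\mathfrak R_N\gtrsim N^{-\mathsf e_{\rm ker}(\underline p)}$.*

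*(b) Let $\mathcal X$ be the product of the torus and $[0,1)$, with $\mu$ uniform, and let $\mathbb B$ be the Sobolev ball in the torus coordinate. Then $\mathfrak R_N\gtrsim N^{-\mathsf e_{\rm sob}(\underline p)}$.*

### 4.3 Comparison with upper bounds

In experiment (P), every problem has $p_1\le\underline p$. Corollary 1(a) and Theorem 2 with $K=1$ therefore match Theorem 3 up to logarithms, which establishes the table in Section 1.1. When the shift grows geometrically, look-ahead cannot improve the minimax exponent.

Now suppose that concentrability is bounded, so that $\sup_kC_k\le A$ for some $A>1$. Then $p_k\to0$, and a single path attains the on-policy exponent with a fixed look-ahead. The next result shows how much look-ahead is necessary. Let $p^\dagger=4$ for general kernels with $\lambda_j\asymp j^{-2\alpha}$, and $p^\dagger=4\alpha+2$ for Sobolev kernels. Set

$$
K^\dagger:=\frac{\log A}{p^\dagger\log(1/\gamma)},\qquad \epsilon_A:=\sqrt{\frac{2p^\dagger}{\log A}}.
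$$

**Corollary 2 (Critical look-ahead).** *Consider problems with $V^*\in\mathbb B$ and $\sup_kC_k\le A$, observed through fragments of length $K$.*

*(a) If $K\ge K^\dagger$, then for all fixed $\bar\rho$, $\tau$ and $\kappa$, the rate $n^{-2\alpha/(2\alpha+1)}$ is attained up to logarithms.*

*(b) If $K+2\le(1-2\epsilon_A)K^\dagger$, then for some fixed $\bar\rho$ and $\tau$, and some kernel of the given type, every estimator is slower by a positive power of $n$.*

*Proof.* In case (a) we have $p_K\le p^\dagger$, so Corollary 1 or Theorem 2 applies.

For (b), write $a=\log(1/\gamma)$. Use experiment (F) with $1-q=\gamma^{\epsilon_A}$ and $C=A^{1/L}$. Since $1/q\le1+1/(\epsilon_Aa)$ and $2/(\epsilon_Aa)=\epsilon_AK^\dagger$,

$$
L<K+2/q\le(1-\epsilon_A)K^\dagger .
$$

Hence $\underline p=p^\dagger K^\dagger/\{(1+\epsilon_A)L\}>p^\dagger$, and Theorem 3 applies. ∎

The two thresholds agree to first order as $A\to\infty$.

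The loss from short fragments can be severe. Fix $K$, take $q=1/2$ and $C=A^{1/L}$, and let $A$ grow. Then $\underline p\to\infty$, so the fragment exponent for the hardest kernel tends to zero. On the same problems, a single path still attains the exponent $2\alpha/(2\alpha+1)$.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use two uniform bounds, both proved in Appendix A.

**Lemma 1.** *Let $n'\le n$. Let $\zeta_t\in[-1,1]$ be martingale differences and let $\Phi_t\in\mathbb U$ be predictable. Let $F$ be either $J$ or $|\cdot|^p$, with $p\ge4$. For each $\eta\in(0,1]$, with probability at least $1-n^{-5}$,*

$$
\Big|\sum_{t\le n'}\zeta_tF(\langle\theta,\Phi_t\rangle)\Big|\le\eta\sum_{t\le n'}|\langle\theta,\Phi_t\rangle|^p+\frac\Lambda\eta
\qquad\text{for all }\theta\in\mathbb U.
$$

**Lemma 2.** *Let $\Phi_t\in\mathbb U$ be a fixed function of window $t$. Put $\widehat U(\theta)=\widehat{\mathbb E}|\langle\theta,\Phi\rangle|^p$ and $U(\theta)=\mathbb E\widehat U(\theta)$. For each $\eta\in(0,1]$, with probability at least $1-3n^{-3}$,*

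$$
|\widehat U(\theta)-U(\theta)|\le\eta\{\widehat U(\theta)+U(\theta)\}+\frac{3\ell\Lambda}{\eta n}
\qquad\text{for all }\theta\in\mathbb U.
$$

**Normalization.** Write $M=M(\delta)$ and $\omega_j=\min\{1,\lambda_j/\delta^2\}$. The vector $\Phi(x):=(3/M)(\sqrt{\omega_j}\,\phi_j(x))_j$ lies in $\mathbb U$. For $\Delta=\sum_ja_j\phi_j\in2\mathbb B$, put $r=r(\Delta):=\max\{\delta,\|\Delta\|_p\}$. Then

$$
\sum_j a_j^2/\omega_j\le\|\Delta\|_2^2+4\delta^2\le9r^2 .
$$

Hence $\Delta=Mr\langle\theta,\Phi(\cdot)\rangle$ for some $\theta\in\mathbb U$. The bounds below hold simultaneously for all $\Delta\in2\mathbb B$.

**The signal.** Consider

$$
Q_0=\widehat{\mathbb E}|\Delta(X)|^p,\qquad Q_1=\widehat{\mathbb E}\,W|\Delta(X)|^p,\qquad Q_2=C_K^{-1}\,\widehat{\mathbb E}\,W|\Delta(X')|^p .
$$

The first two have mean $\|\Delta\|_p^p$, and the third has mean at most $\|\Delta\|_p^p$. Apply Lemma 2 with $\eta=1/(16\bar H)$ to each of the vectors

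$$
w^{-1/p}\Phi(X_t),\qquad (W_t/w)^{1/p}\Phi(X_t),\qquad \{W_t/(wC_K)\}^{1/p}\Phi(X_t').
$$

Multiplying by $w(Mr)^p$ and using (5), we obtain $|Q_i-\mathbb EQ_i|\le\eta(Q_i+\mathbb EQ_i)+\eta r^p$. It follows that $|Q_i-\mathbb EQ_i|\le r^p/(4\bar H)$ and $Q_i\le2r^p$. Hölder's inequality now gives

$$
\widehat{\mathbb E}\big[J(\Delta(X))\,\Gamma(\Delta)\big]\ \ge\ Q_0-\bar\gamma\,Q_1^{1-1/p}Q_2^{1/p}
\ \ge\ \frac{\|\Delta\|_p^p}{\bar H}-\frac{r^p}{2\bar H}\ \ge\ \frac{r^p-2\delta^p}{2\bar H}. \tag{7}
$$

**The noise.** Put $\eta'=(M^pK\Lambda/n)^{1/2}$, which is at most one by (5). Apply Lemma 1 with parameter $\eta'$ and $\zeta_t=\xi_t/\sigma$ on each residue class modulo $K$. Summing over the classes,

$$
\big|\widehat{\mathbb E}[J(\Delta(X))\,\xi]\big|
\le\sigma(Mr)^{p-1}\Big\{\frac{\eta'Q_0}{(Mr)^p}+\frac{K\Lambda}{\eta'n}\Big\}
\le3\sigma r^{p-1}M^{p/2-1}\sqrt{\frac{K\Lambda}n}\le\frac{r^{p-1}\delta}{\bar H}. \tag{8}
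$$

The last step is (4). The events used so far fail with total probability at most $10n^{-3}$.

**Mis-specification.** Let $e=V^*-f^\circ$. By Markov's inequality, with probability at least $1-2u^{-p}$, both $\widehat{\mathbb E}|e(X)|^p$ and $C_K^{-1}\widehat{\mathbb E}\,W|e(X')|^p$ are at most $u^p\|e\|_p^p$. On this event, Hölder's inequality yields

$$
\big|\widehat{\mathbb E}[J(\Delta(X))\,\Gamma(e)]\big|\le\big(Q_0^{1-1/p}+\bar\gamma Q_1^{1-1/p}\big)u\|e\|_p\le4r^{p-1}u\|e\|_p. \tag{9}
$$

**Conclusion.** Take $h\in\mathbb B$ and $\Delta=h-f^\circ$. By (2),

$$
D_t\big((f^\circ+h)/2\big)=\xi_t+\Gamma_t(e)-\tfrac12\Gamma_t(\Delta).
$$

Combining (7)–(9) and using $\delta^p\le\delta r^{p-1}$, we find

$$
\Psi(f^\circ,h)\le\frac{r^{p-1}(r_0-r)}{4\bar H},\qquad r_0:=6\delta+16u\bar H\|e\|_p .
$$

In particular $\max_h\Psi(f^\circ,h)\le r_0^p/(4\bar H)$. Now let $r=r(\widehat f-f^\circ)$. Antisymmetry and the definition of $\widehat f$ give

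$$
\frac{r^{p-1}(r-r_0)}{4\bar H}\le\Psi(\widehat f,f^\circ)\le\max_h\Psi(\widehat f,h)\le\max_h\Psi(f^\circ,h)\le\frac{r_0^p}{4\bar H}.
$$

Therefore $r\le2r_0$, and the triangle inequality completes the proof. ∎

### 5.2 Proof of Theorem 2

Since $\mathbb B$ is bounded, we may assume that $n$ is large. Take $p=\max\{4,\bar p+1/\log n\}$, so that $1-\bar\gamma\gtrsim1/\log n$. Put $\eta=\log^{-2}n$ and fix $b\in(1/(2\alpha),1)$. Write $\mu(I)$ for the probability that the feature lies in $I$.

**Two events.** Apply Lemma 2, with parameter $\eta/4$ and one-dimensional vectors, to each cube. With probability $1-O(n^{-2})$, every dyadic cube with $|I|\ge n^{-b}$ satisfies

$$
\Big|\frac{N_I}n-\mu(I)\Big|\le\eta\mu(I),\quad
\widehat{\mathbb E}[W\mathbf 1_{Y\in I}]\le(1+\eta)\mu(I),\quad
\widehat{\mathbb E}[W\mathbf 1_{Y'\in I}]\le(1+\eta)C_K\mu(I). \tag{10}
$$

Next, apply the Azuma–Hoeffding inequality to the successive visits to each cube within each residue class. Take a union bound over cubes, classes and numbers of visits. With probability $1-O(n^{-2})$, the objective in (6) at $V^*$ is $O(\sqrt{\log n})$. The same then holds at the minimizer $\widetilde f$.

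Let $\Delta=\widetilde f-V^*$. On the two events, (2) and (10) show that for some $\varepsilon\asymp\sqrt{n^{-1}\log n}$,

$$
\Big|\frac1{N_I}\sum_{Y_t\in I}\Gamma_t(\Delta)\Big|\le\varepsilon|I|^{-1/2}\qquad\text{whenever }|I|\ge n^{-b}. \tag{11}
$$

**A partition adapted to $\Delta$.** Starting from the unit cube, split $I$ into its dyadic children whenever $|I|^\alpha\|\nabla^s\Delta\|_{L^2(I)}>\varepsilon$. Since $\Delta\in2\mathbb B$, at most $\min\{v^{-1},4v^{2\alpha}\varepsilon^{-2}\}$ cubes of volume $v$ are split. The process ends with a partition $\mathcal P$ whose cubes have volume $\gtrsim\varepsilon^{1/\alpha}$.

Let $z$ be the function equal to $\varepsilon|I|^{-1/2}$ on each $I\in\mathcal P$. Summing over the $O(\log n)$ dyadic volumes,

$$
\|z\|_p^p\lesssim\varepsilon^p\sum_{\varepsilon^{1/\alpha}\lesssim v\le1}v^{1-p/2}\min\{v^{-1},v^{2\alpha}\varepsilon^{-2}\}.
$$

The summand is largest at $v\asymp\varepsilon^{2/(2\alpha+1)}$ if $p\le4\alpha+2$, and at $v\asymp\varepsilon^{1/\alpha}$ otherwise. In both cases

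$$
\|z\|_p^2\lesssim\varepsilon^{2\mathsf e_{\rm sob}(p)}\log n. \tag{12}
$$

The Bramble–Hilbert lemma [3, §4.3] provides, on each cube $I$, a polynomial $q_I$ of degree below $s$ such that

$$
\sup_I|\Delta-q_I|\lesssim|I|^{\alpha-1/2}\|\nabla^s\Delta\|_{L^2(I)} .
$$

For $I\in\mathcal P$, the right side is at most the value of $z$ on $I$.

Cut each $I\in\mathcal P$ into $B^m$ equal *cells*, where $B\asymp\log^2n$ is a power of two. Every cell has volume at least $n^{-b}$. By equivalence of norms on polynomials, $q_I$ oscillates by $O(B^{-1}|I|^{-1/p}\|q_I\|_{L^p(I)})$ on each cell. Let $o$ be the function equal, on each cell, to the oscillation of $\Delta$ over that cell. Then

$$
\|o\|_p\lesssim B^{-1}\|\Delta\|_p+\|z\|_p. \tag{13}
$$

**Contraction.** On each cell $I$, define $\overline\Delta=\sup_I|\Delta|$ and $G=N_I^{-1}\sum_{Y_t\in I}W_t\overline\Delta(Y_t')$. By (11),

$$
\overline\Delta\le o+B^{m/2}z+\gamma^KG .
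$$

Hölder's inequality within each cell, followed by (10), gives

$$
\|G\|_p^p\le\frac{(1+\eta)^{p-1}}{(1-\eta)^p}\,\widehat{\mathbb E}\big[W\overline\Delta(Y')^p\big]\le\Big(\frac{1+\eta}{1-\eta}\Big)^pC_K\|\overline\Delta\|_p^p .
$$

Together with (13), this shows that

$$
\|\overline\Delta\|_p\le\{\bar\gamma+O(\log^{-2}n)\}\,\|\overline\Delta\|_p+O(B^{m/2})\,\|z\|_p .
$$

Since $1-\bar\gamma\gtrsim1/\log n$, we obtain $\|\Delta\|_2\le\|\overline\Delta\|_p\lesssim\|z\|_p\log^{m+1}n$. The claim follows from (12). ∎

### 5.3 Proof of Theorem 3

The proof uses functions of substantial norm whose Bellman residual vanishes outside a rarely visited set. Lemma 3, proved in Appendix B, converts such functions into a lower bound for either experiment.

Let $(\mathcal Y,\nu)$ be a probability space. Take $\mathcal X=\mathcal Y\times[0,1)$ and $\mu=\nu\otimes\mathrm{Leb}$, and regard functions on $\mathcal Y$ as functions on $\mathcal X$.

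**Lemma 3.** *Let $T$ be a Markov kernel on $\mathcal Y$ with $\nu T\le C\nu$. Let $g_1,\dots,g_k$ be orthogonal, mean-zero functions on $\mathcal Y$. Suppose that every signed sum $\sum_j\pm g_j$ lies in $\mathbb B$, and that*

$$
\sum_j|g_j|\le\tfrac14\ \text{ pointwise},\qquad N\|g_j-\beta Tg_j\|_2^2\le\tfrac16\ \text{ for all }j .
$$

*Then $\mathfrak R_N\ge\frac14\sum_j\|g_j\|_2^2$.*

Write $p=\underline p$, so that $C=\beta^{-p}$. Below, $c>0$ denotes a sufficiently small constant.

**The regression term.** Suppose that the $\phi_j$ have mean zero. Take $T$ to be the identity and $g_j=a\phi_j$ for $j\le k$, with $a^2=c\min\{\lambda_k/k,1/N\}$. Since $k\lambda_k\le\sum_j\lambda_j$, Lemma 3 applies and gives

$$
\mathfrak R_N\gtrsim\min\{\lambda_k,k/N\}. \tag{14}
$$

**Proof of (a).** Let a point of $\mathcal Y$ consist of a level $Z\in\{0,1,\dots\}$ and two sign sequences $(\varsigma_i)_{i\ge0}$ and $(\epsilon_j)_{j\ge1}$. Under $\nu$ these are all independent, the signs are uniform, and $\nu(Z\ge z)=C^{-z}$. Let $T$ increase the level by one and leave the signs unchanged. Then $\nu T\le C\nu$.

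For $i\ge0$, put $d_i=2^i$. Let $z_i$ be the largest integer with $\beta^{-z_i}\le\sqrt{d_i}$, and define

$$
\psi_i:=\varsigma_i\,\beta^{-\min\{Z,z_i\}}\big/\big\|\beta^{-\min\{Z,z_i\}}\big\|_2 .
$$

The denominator is at least one, so $|\psi_i|\le\sqrt{d_i}$. The residual $\psi_i-\beta T\psi_i$ vanishes on $\{Z<z_i\}$ and equals $(1-\beta)\psi_i$ elsewhere. For $p\ge2$, it follows that

$$
\|\psi_i-\beta T\psi_i\|_2^2\le\beta^{-2z_i}C^{-z_i}=\beta^{(p-2)z_i}\le\big(\beta\sqrt{d_i}\big)^{2-p}. \tag{15}
$$

We now spread $\psi_i$ over $d_i$ bounded eigenfunctions. Let $\bar\epsilon_i$ be the average of $\epsilon_j$ over the block $d_i\le j<2d_i$. For $j$ in this block, set

$$
\phi_j:=\epsilon_j-\bar\epsilon_i+\psi_i/\sqrt{d_i}.
$$

These functions have mean zero and are bounded by 3. Within a block,

$$
\mathbb E[\phi_j\phi_l]=(\mathbf 1_{j=l}-1/d_i)+1/d_i=\mathbf 1_{j=l}.
$$

Different blocks are orthogonal because they use independent signs. Thus (KER) holds with $\kappa=3$ and the given eigenvalues, and (14) proves the claim for $p\le4$.

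Suppose that $p>4$. Given $k$, choose the largest $i$ with $2d_i-1\le k$, so that $d_i>k/4$. Since $\psi_i=d_i^{-1/2}\sum_{d_i\le j<2d_i}\phi_j$, its squared Hilbert norm is at most $1/\lambda_k$. By (15), Lemma 3 applies to the single function $a\psi_i$ with $a^2=c\min\{\lambda_k,k^{p/2-1}/N\}$. This proves (a).

**Proof of (b).** The argument for (14), applied to the non-constant trigonometric functions, gives the bound $N^{-2\alpha/(2\alpha+1)}$. It remains to treat $p>4\alpha+2$.

Identify $\mathcal Y$ with $[-\frac12,\frac12)^m$. Fix a smooth non-increasing function $\chi$ that equals 1 on $[0,\frac18]$ and 0 on $[\frac14,\infty)$. Put $\varrho=C^{-1/m}$ and

$$
\vartheta(y)=\chi(|y|)/\chi(\varrho|y|)\in[0,1],\qquad\text{with }0/0=0 .
$$

Let $T$ send $y$ to $\pm\varrho y$ with probabilities $(1\pm\vartheta(y))/2$. Since $\vartheta$ is even, $\nu T$ is uniform on a cube of volume $1/C$. Hence $\nu T\le C\nu$.

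With $h=\frac14N^{-1/(2s)}$, define the odd function

$$
\psi(y)=y_1|y|^{-1-m/p}\,\chi(|y|)\,\{1-\chi(|y|/h)\}.
$$

Since $\beta\varrho^{-m/p}=1$,

$$
(\psi-\beta T\psi)(y)=y_1|y|^{-1-m/p}\,\chi(|y|)\,\{\chi(\varrho|y|/h)-\chi(|y|/h)\}.
$$

This residual is supported on $h/8\le|y|\le h/(4\varrho)$. The derivatives of $\psi$ of order $j\le s$ are $O(|y|^{-m/p-j})$ and vanish for $|y|<h/8$. Consequently

$$
\|\psi\|_2\gtrsim1,\quad \|\psi\|_\infty\lesssim h^{-m/p},\quad
\|\psi-\beta T\psi\|_2\lesssim h^{m/2-m/p},\quad
\|\psi\|_{W^{s,2}}\lesssim h^{m/2-m/p-s}.
$$

Lemma 3 therefore applies to $c\,h^{s-m/2+m/p}\psi$. It gives $\mathfrak R_N\gtrsim h^{2s-m+2m/p}\asymp N^{-\mathsf e_{\rm sob}(p)}$. ∎

## 6 Discussion

For kernels with polynomial eigendecay, realizability and bounded action ratios suffice for off-policy evaluation at a polynomial rate. Look-ahead improves the worst-case exponent when it lowers a shift index that lies above the threshold, and this improvement requires observing consecutive transitions.

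Several questions remain. The rates are sharp only up to logarithms, and the constants grow exponentially with $K$ and $p$. In view of [11], some exponential dependence on the horizon is to be expected, but we have not optimized it. The program (3) is not convex, and we do not know whether its rate can be attained in polynomial time for every kernel. Finally, eigenvalues alone do not determine the off-policy rate, and it would be useful to find an invariant of the kernel that does.

## Appendix A Proofs of the uniform bounds

### A.1 Proof of Lemma 1

For bounded predictable $b_t$ and constants $x,y>0$, Hoeffding's lemma and Markov's inequality give

$$
\mathbb P\Big(\Big|\sum_tb_t\zeta_t\Big|>\frac y2\sum_tb_t^2+\frac xy\Big)\le2e^{-x}. \tag{16}
$$

**Predictable covers.** Let $i_*=\lceil\log_2n\rceil$. For $1\le i\le i_*$, let $\mathcal N_i$ be the set of $a\in\mathbb Z^{n'}$ with $\|a\|_1\le4^i$. It has at most $(2n+1)^{4^i}$ elements. To each $a\in\mathcal N_i$, attach the predictable sequence obtained by soft-thresholding

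$$
2^{-i}\sum_{l\le t}a_l\langle\Phi_l,\Phi_t\rangle
$$

at level $2^{-i}$. Let $\mathcal N_0$ have a single element, with the zero sequence attached.

Fix a realization and $\theta\in\mathbb U$, and put $g_t=\langle\theta,\Phi_t\rangle$. We claim that at each level $i$, some attached sequence $v^{(i)}$ satisfies

$$
|v_t^{(i)}|\le|g_t|,\qquad |v_t^{(i)}-g_t|\le2^{1-i}\qquad\text{for all }t. \tag{17}
$$

This is clear for $i=0$. For $i\ge1$, start from $\theta'=0$ and process $t=1,\dots,n'$ in order. While $|\langle\theta-\theta',\Phi_t\rangle|>2^{-i}$, add $\pm2^{-i}\Phi_t$ to $\theta'$, using the sign of that inner product.

Each update decreases $\|\theta-\theta'\|^2$ by more than $4^{-i}$, so there are at most $4^i$ updates. Let $a_t$ be the signed number of updates at time $t$. Then $a\in\mathcal N_i$, and the sequence before thresholding is within $2^{-i}$ of $g_t$. Soft-thresholding yields (17).

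**Chaining.** For each pair of sequences $(v,v')$ from levels $i$ and $i-1$, apply (16) with

$$
b_t=F(v_t)-F(v_t'),\qquad x=7\cdot4^i\log n,\qquad y=\frac{\eta4^i}{18p^2i_*}.
$$

There are at most $n^{4\cdot4^i}$ pairs at level $i$. The total failure probability is therefore at most $\sum_{i\ge1}2n^{-3\cdot4^i}\le n^{-5}$.

Because $p\ge4$, both choices of $F$ satisfy $|F'(v)|\le p|v|^{p/2}$ on $[-1,1]$. For the sequences in (17), this gives $|b_t|\le6p\,2^{-i}|g_t|^{p/2}$. Each level therefore contributes at most

$$
\frac\eta{i_*}\sum_t|g_t|^p+\frac{126p^2i_*\log n}\eta .
$$

The remainder is at most $\sum_t|F(g_t)-F(v_t^{(i_*)})|\le2p$. Sum over the levels and use $126p^2i_*^2\log n+2p\le\Lambda$. ∎

### A.2 Proof of Lemma 2

First take $n'\le n$ independent windows, and write $u_t=|\langle\theta,\Phi_t\rangle|^p$. With independent uniform signs $\epsilon_t$, define

$$
\Xi=\sup_\theta\Big\{\Big|\sum_t(u_t-\mathbb Eu_t)\Big|-\eta\sum_t(u_t+\mathbb Eu_t)\Big\},\qquad
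\Xi'=\sup_\theta\Big\{\Big|\sum_t\epsilon_tu_t\Big|-\eta\sum_tu_t\Big\}.
$$

Introduce an independent copy $(u_t')$. The penalty $\eta\sum_t(u_t+u_t')$ is unchanged when $u_t$ and $u_t'$ are swapped. Jensen's inequality and symmetrization therefore give

$$
\mathbb E(\Xi-2\Lambda/\eta)_+\le2\,\mathbb E(\Xi'-\Lambda/\eta)_+\le2n^{-4}.
$$

The last step uses Lemma 1 and $\Xi'\le n$. Hence $\mathbb P(\Xi>3\Lambda/\eta)\le2n^{-4}$, which settles the case of fragments.

For a single path, split the windows into residue classes modulo $\ell$. Consecutive windows in a class are separated by at least $4\tau\log n$ steps. Under (MIX), $P_b^k(x,\cdot)$ is within total variation $(1-1/\tau)^k$ of $\mu$. A class of $n'$ windows is thus within total variation $n'n^{-4}$ of an independent sample. There are at most $\min\{\ell,n\}$ non-empty classes, and summing the bounds over them proves the lemma. ∎

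## Appendix B Proof of Lemma 3

For each signed sum $g=\sum_j\pm g_j$, we construct problems with $V^*=g$. Put $b=g-\beta Tg$, so that $|b|\le1/2$. States are pairs $(y,u)$, and we call $u$ the *label*.

### B.1 Experiment (P)

Let $\eta=1/(2C)$. Under action 1, draw $y'\sim T(y,\cdot)$ and an independent reward in $\{\pm1\}$ with mean $b(y)$. Under action 0, draw $y'\sim(\nu-\eta\nu T)/(1-\eta)$ and give reward zero. Labels are independent and uniform.

Under the behavior policy, $\mu$ is stationary. Since $\nu-\eta\nu T\ge\nu/2$, condition (MIX) holds with $\tau=2$. We also have $C_k\le C^k$, and $V^*=g$ because $g=b+\gamma Tg$. The problem thus lies in the required class.

The law of the states and actions does not depend on $g$. Given them, the rewards are independent. Two laws on $\{\pm1\}$ with means $v,v'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(v-v')^2$. If two signed sums differ only in the sign of $g_j$, the divergence between their data laws is therefore at most

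$$
\tfrac43\cdot4\eta N\|g_j-\beta Tg_j\|_2^2\le\tfrac49 .
$$

By Pinsker's inequality, their total variation distance is at most $\sqrt{2/9}<1/2$.

We finish with Assouad's argument. Under uniformly random signs, the sign of $\langle\widehat f,g_j\rangle$ is wrong with probability at least $1/4$. A wrong sign costs at least $\|g_j\|_2^2$, and these costs add by orthogonality.

### B.2 Experiment (F)

We add a hidden clock that resets $y$ after at most $L$ steps. This bounds the concentrability. The clock is designed so that windows of length $K$ gain no information from it.

**The clock.** The clock has an *age* $i\in\{0,\dots,L\}$. It renews with probability $h_i$, returning to age zero, and otherwise moves to age $i+1$. Set

$$
h_i=q\ \ (i<K),\qquad h_i=h\ \ (K\le i<L),\qquad h_L=1,
$$

where $h\in[q/2,q]$ solves $\sum_{l=0}^{L-K}(1-h)^l=1/q$. A solution exists because the sum is below $1/q$ at $h=q$, and at least $2(1-e^{-1})/q$ at $h=q/2$.

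Let $S_i=\prod_{l<i}(1-h_l)$. The choice of $h$ gives $\sum_{i\ge K}S_i=S_K/q$. Backward induction then gives $\sum_{i\ge t}S_i=S_t/q$ for all $t\le K$. In particular, the stationary law of the age is $(qS_i)_i$. Since $\sum_{i\ge t}S_ih_i=S_t$, we obtain

$$
\sum_{i\ge t}S_ih_i\Big(1-\frac q{h_i}\Big)=0\qquad\text{for }0\le t\le K. \tag{18}
$$

**The problem.** Let $\mathsf a:[0,1)\to\{0,\dots,L\}$ map Lebesgue measure to $(qS_i)_i$. The state $(y,u)$ has age $\mathsf a(u)$. At a renewal, draw $y'\sim\nu$. Otherwise move $y$ as in Section B.1. The new label is uniform among the labels of the new age.

Action 0 gives reward zero. At age $i$, action 1 gives a reward in $\{\pm1\}$ with conditional mean

$$
b(y)+\mathbf 1\{\text{renewal}\}\;\gamma\Big(1-\frac q{h_i}\Big)Tg(y). \tag{19}
$$

This mean lies in $[-\frac34,\frac34]$, because $h_i\ge q/2$. Since $\nu(g)=0$, the Bellman operator sends $g$ to

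$$
b+\gamma(h_i-q)Tg+\gamma(1-h_i)Tg=b+\beta Tg=g .
$$

Hence $V^*=g$.

Start the process from $\mu$. Under the behavior policy, $y$ has law $\nu$ conditionally on the whole age sequence, so $\mu$ is stationary. Renewals have probability at least $q/2$, which gives (MIX) with $\tau=2/q$. After $k$ steps of the target policy, the law of $y$ given age $i$ is $\nu T^{\min\{i,k\}}$. Thus $C_k\le C^{\min\{k,L\}}$, and the problem lies in the required class for every $\mathsf a$.

**Hiding the age.** Fix one such map $\mathsf a_0$ and a large integer $B$. With independent uniform variables $U_0,\dots,U_{B-1}$, set

$$
\mathsf a(u)=\mathsf a_0\big(Bu+U_{\lfloor Bu\rfloor}\bmod1\big).
$$

The indices $\lfloor Bu\rfloor$ of the observed labels are independent and uniform, whatever the ages. If they are distinct, the fractional parts of $Bu$ are also independent and uniform, and independent of the remaining data.

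The data law averaged over $\mathsf a$ is therefore within total variation $n^2(K+1)^2/B$ of a law under which the labels are pure noise. Letting $B\to\infty$, we may discard the labels. We also reveal the renewal indicators, which can only help the estimator.

**The remaining information.** The joint law of the $y$-values, actions and renewal indicators does not depend on $g$. Condition on these variables, and consider one fragment.

The second term of (19) can be non-zero only at the first renewal, because later renewals occur at ages below $K$. Suppose that the first renewal occurs at step $t\in\{0,\dots,K-1\}$. The conditional law of the age at that step is proportional to $S_ih_i\mathbf 1\{i\ge t\}$. By (18), the second term of (19) averages to zero.

Only one reward in each fragment depends on the hidden age. After averaging over that age, the rewards of action 1 are therefore conditionally independent with means $b(y)$, exactly as in Section B.1. The divergence bound and Assouad's argument from that section complete the proof. ∎
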